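\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{A Min--Max Theorem for the Time Complexity of\\
Approximate Consensus in Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic time complexity of approximate consensus in every
synchronous network model in which the communication graph of each round is
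chosen arbitrarily from a given set of rooted graphs. Algorithms are
deterministic, know the model, and may use identifiers and messages of any
size. For a fixed model, precision $\varepsilon$ takes
$(\tau+o(1))\log_2\frac1\varepsilon$ rounds as $\varepsilon\to0$. We prove a
min--max formula for the constant~$\tau$. It is the infimum of the upper bounds
given by averaging over blocks of rounds, and it is also the supremum of the
lower bounds given by the indistinguishability diameters of finite sets of
communication patterns. Matching bounds were previously known only for
particular classes of models.

It follows that $\tau$ can be computed from the model to any relative precision,
and we give an explicit number of rounds that it suffices to examine. In
contrast, exact comparison is impossible: it is undecidable whether the midpoint
algorithm has the optimal rate in a given nonsplit model. The min--max formula
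also gives the optimal contraction rate of asymptotic consensus, and it extends
to bounded message delays. As an application, a complete network of $n$ processes
with at most $f$ link faults per round has $\tau=2$ whenever
$n+3\leq f<\frac{3n}2-1$.
\end{abstract}

\section{Introduction}

In the approximate consensus problem~\cite{DLPSW86}, processes start with real
values and must decide on values that lie in the initial range and differ by at
most~$\varepsilon$. The problem underlies clock synchronization, sensor fusion,
and the coordination of mobile agents. Unlike exact consensus, it remains
solvable in many networks whose links never stabilize.

Charron-Bost, F\"ugger, and Nowak~\cite{CFN15} identified these networks.
If an adversary picks the communication graph of each round from a set~$\cN$,
then approximate consensus is solvable exactly when every graph in~$\cN$ is
rooted, and in that case repeated averaging solves it. They ended their paper
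by asking for general lower bounds on time complexity.

Tight bounds have since been found for several important models, together with a
lower bound for arbitrary models that is in general not tight~\cite{FNS21}. What
has been missing is a counterpart of the solvability theorem for time: a result
that says, for \emph{each} set~$\cN$, how fast approximate consensus can be
solved and what prevents a faster solution. This paper gives such a result for
the leading term of the time complexity as $\varepsilon\to0$.

\subsection{Network models and their rates}

A \emph{network model}, also called an oblivious message adversary, is a set
$\cN$ of directed graphs on a fixed set of processes. It is \emph{coordinated}
if all its graphs are rooted. We consider arbitrary deterministic algorithms,
which know~$\cN$ and may use identifiers and unbounded messages. Let $c_t$ be
the best precision that can be guaranteed in $t$ rounds from initial values in
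$[0,1]$. The \emph{rate} of the model is $\gamma=\lim c_t^{1/t}$, so that each
bit of precision costs $\tau=1/\log_2(1/\gamma)$ rounds.

Upper bounds on $\gamma$ have finite proofs, because a good $t$-round algorithm
can be repeated. It is much less clear that lower bounds do. A chain of
indistinguishable executions that defeats every $t$-round algorithm may break in
round $t+1$. For example, there are models in which exact consensus becomes
possible only after exponentially many rounds~\cite{PRSSW22}. The best chains for
different values of~$t$ need not resemble each other, and we shall see that they
can encode aperiodic tilings. Our main result is that one finite obstruction,
used over and over, nevertheless always comes arbitrarily close to the true rate.

\subsection{Contribution}

The paper contains four results.

(i) We prove that every coordinated network model satisfies
\[
 \inf_{W}\ \delta(W)^{1/t}\;=\;\gamma\;=\;
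 \sup_{\cM}\ \bigl(1+D(\cM)\bigr)^{-1/\ell}
\]
(Theorem~\ref{thm:main}). On the left, $W$ is an algorithm that forms a weighted
average every $t$ rounds, with weights that depend on the observed communication
but not on the values, and $\delta(W)$ is its worst coefficient of ergodicity.
On the right, $\cM$ is a set of $\ell$-round communication patterns in which
every process can be cut off from some group of processes, and $D(\cM)$ is the
diameter of an indistinguishability graph on~$\cM$. The substance of the theorem
is the second equality. The number $\gamma$ is also the optimal contraction rate
of asymptotic consensus (Corollary~\ref{cor:asymptotic}).

(ii) We show that $\tau$ can be computed to any relative precision from a
coordinated model. It suffices to solve one shortest path problem on the
executions of an explicit, though very large, length (Theorem~\ref{thm:horizon}).

(iii) We show that approximation cannot be replaced by exact comparison. In a
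\emph{nonsplit} model, where any two processes share an incoming neighbor in
each round, the midpoint algorithm gives $\gamma\leq1/2$. It is undecidable
whether equality holds, when the number of processes is part of the input
(Theorem~\ref{thm:undec}). As a consequence, the supremum in~(i) is not always
attained.

(iv) We apply the formula to two settings of~\cite{CFN15}. A complete network
with at most $f$ link faults per round has $\tau=2$ for
$n+3\leq f<\frac{3n}2-1$. Results (i) and (ii) also determine the time complexity
under bounded message delays.

\subsection{Related work}

The midpoint algorithm and its amortized version are due to Charron-Bost,
F\"ugger, and Nowak~\cite{CFN16}. They give $\tau\leq1$ in nonsplit models and
$\tau\leq n-1$ in coordinated models with $n$ processes. Our block averaging
algorithms follow the idea of amortization, but allow more general weights.

The closest work is that of F\"ugger, Nowak, and Schwarz~\cite{FNS21}. They prove
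that the rate $1/2$ is optimal for $n\geq3$ in nonsplit models that contain all
the ``deaf'' variants of some graph, and that the model of all rooted graphs needs
at least $n-2$ rounds per bit. For an arbitrary model in which exact consensus is
unsolvable, they bound the rate from below by $1/(D+1)$, where $D$ is what they
call the $\alpha$-diameter. Our $D(\cM)$ extends this parameter from graphs to
patterns, and Proposition~\ref{prop:lower} is their argument applied to blocks of
rounds. The new statement is the converse: these bounds are arbitrarily close to
optimal in every model. Later work on contraction rates, such
as~\cite{FN18,AMS26}, treats vector values in specific models.

Coulouma, Godard, and Peters~\cite{CGP15} characterize the models in which exact
consensus is solvable, and Paz et al.~\cite{PRSSW22} study its time complexity.
Both papers ask which indistinguishabilities can be kept alive by graphs of the
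same connected class. The persistent sets in Lemma~\ref{lem:key} build on this
idea. Their results are about whether executions stay connected, whereas we need
the exponential growth rate of distances between executions. That precision is
governed by such distances is well known; see Hoest and Shavit~\cite{HS06} for
iterated shared memory.

Our results parallel two facts about the joint spectral radius of a finite set
of matrices. It can be approached from both sides by finite
products~\cite{BW92}, yet comparing it with~$1$ is undecidable~\cite{BT00}. A joint
spectral radius describes one fixed linear algorithm, while $\gamma$ is an optimum
over all algorithms, and we use neither fact. Undecidability of the
\emph{solvability} of distributed tasks is classical~\cite{GK99}, and it holds
for approximate agreement on graphs~\cite{RV26}. In Theorem~\ref{thm:undec} the
task is fixed and solvable, and only its speed is in question. The proof relies
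on the undecidability of tiling the hyperbolic plane~\cite{Kar07,Mar08}.

\section{Approximate consensus and block averaging algorithms}

We use the round-based model of~\cite{CFN15}, with processes
$[n]=\{1,\dots,n\}$ and $n\geq2$. A \emph{communication graph} $G$ is a directed
graph on $[n]$ that contains all self-loops, and $\In_p(G)$ is the set of
incoming neighbors of~$p$. The graph is \emph{rooted} if some node has a path to
every node. It is \emph{nonsplit} if the sets $\In_p(G)$ intersect pairwise. A
network model $\cN$ is a non-empty set of communication graphs.

A \emph{pattern} of length $t$ is a word $u\in\cN^t$. We write $\In_p(u)$ for the
set of processes whose initial state reaches~$p$ during~$u$. A non-empty set
$S\subseteq[n]$ is \emph{closed} in $G$ if $\In_p(G)\subseteq S$ for all $p\in S$.
It is closed in a pattern if it is closed in each graph of the pattern.

Without loss of generality, algorithms exchange full information. The initial
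\emph{state} of $p$ consists of its name and its initial value. Its state after a
round consists of its name and the previous states of its incoming neighbors. A
\emph{configuration} $C$ of depth~$t$ is a vector of initial values together with
a pattern of length~$t$, and $Cu$ denotes its extension by a pattern~$u$.

For configurations $C,C'$ of equal depth, let $I(C,C')$ be the set of processes
that have the same state in both. Then
\begin{equation}\label{eq:I}
 I(CG,C'G')=\{\,p \mid \In_p(G)=\In_p(G')\subseteq I(C,C')\,\}.
\end{equation}
The right side is monotone in $I(C,C')$, and it is a subset of $I(C,C')$ because
of the self-loops. For patterns $u,u'$ of equal length, the set $I(Cu,Cu')$ does
not depend on~$C$, and we denote it by $I(u,u')$. In particular
$I(au,au')=I(u,u')$ for every pattern~$a$. Equation~\eqref{eq:I} also gives
\begin{equation}\label{eq:closed}
 S\subseteq I(C,C')\ \text{ and $S$ closed in $u$}
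 \quad\Longrightarrow\quad S\subseteq I(Cu,C'u).
\end{equation}

\subsection{Precision and rate}

Initial values lie in $[0,1]$. An algorithm achieves
\emph{$\varepsilon$-consensus in $t$ rounds} if, in every configuration of
depth~$t$, all processes decide, their decisions lie in the range of the initial
values, and any two decisions differ by at most~$\varepsilon$. Let $c_t=c_t(\cN)$
be the infimum of the values $\varepsilon$ for which such an algorithm exists.
Let $T(\varepsilon)$ be the least number of rounds in which
$\varepsilon$-consensus can be achieved. We show in Section~\ref{sec:chains} that
\[
 \gamma(\cN)=\lim_{t\to\infty}c_t^{1/t}
\]
exists, and that it is less than $1$ in a coordinated model. Hence
\[
 T(\varepsilon)=\bigl(\tau(\cN)+o(1)\bigr)\log_2\frac1\varepsilon,
 \qquad\text{where}\quad \tau(\cN)=\frac1{\log_2(1/\gamma(\cN))}.
\]
Throughout, $1/0=\infty$ and $1/\infty=0$, and the supremum of an empty set is~$0$.

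\subsection{Block averaging algorithms}

A \emph{block averaging algorithm of period $t$} is a family
$W=(W(u))_{u\in\cN^t}$ of stochastic $n\times n$ matrices with two properties:
$W_{pq}(u)=0$ unless $q\in\In_p(u)$, and the $p$-th rows of $W(u)$ and $W(u')$
are equal whenever $p\in I(u,u')$. At the end of each block of $t$ rounds, the
vector $x$ of current values is replaced by $W(u)x$, where $u$ is the pattern of
the block. The two properties ensure that each process can compute its new value
from what it has received during the block.

Let $\delta(W)$ be the largest Dobrushin coefficient~\cite{Dob56} of these matrices:
\[
 \delta(W)=\max_{u,p,q}\ \frac12\sum_{j=1}^n\bigl|W_{pj}(u)-W_{qj}(u)\bigr| .
\]
Each block multiplies $\max_px_p-\min_px_p$ by at most $\delta(W)$. Therefore
\begin{equation}\label{eq:upper}
 c_{kt}\leq\delta(W)^k\qquad\text{for all }k\geq1 .
\end{equation}

\subsection{Leaderless submodels}

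A \emph{submodel of length} $\ell\geq1$ is a non-empty set $\cM\subseteq\cN^\ell$.
Let $\cZ(\cM)$ be the family of sets that are closed in at least one pattern
of~$\cM$. These are the groups that the adversary can isolate forever by
repeating one pattern of~$\cM$. We call $\cM$ \emph{leaderless} if no process
belongs to all sets of~$\cZ(\cM)$.

Two distinct patterns $u,u'\in\cM$ are \emph{adjacent} if $I(u,u')$ contains a set
of $\cZ(\cM)$. Let $D(\cM)$ be the diameter of the resulting graph, which is
infinite if the graph is disconnected. For a leaderless set of rooted graphs and
$\ell=1$, this is the $\alpha$-diameter of~\cite{FNS21}.

\section{Time complexity of approximate consensus}

This section proves the min--max theorem.

\begin{thm}\label{thm:main}
For every coordinated network model $\cN$,
\[
 \inf_{t\geq1}\ \inf_W\ \delta(W)^{1/t}
 \;=\;\gamma(\cN)\;=\;
 \sup_{\ell\geq1}\ \sup_{\cM}\ \bigl(1+D(\cM)\bigr)^{-1/\ell},
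\]
where $W$ ranges over the block averaging algorithms of period $t$ and $\cM$ over
the leaderless submodels of length~$\ell$.
\end{thm}

We first express $c_t$ through chains of indistinguishable executions, which
gives the left equality. Next we derive a lower bound from each leaderless
submodel. The main step comes last, where we extract a submodel of small diameter
from a nearly optimal chain.

\subsection{Chains and optimal algorithms}\label{sec:chains}

A \emph{chain of depth $t$} consists of patterns $u_i=G_i(1)\cdots G_i(t)$ for
$0\leq i\leq L$, and of non-empty sets $S_i(k)\subseteq[n]$ for $1\leq i\leq L$
and $0\leq k\leq t$, such that $\bigcap_iS_i(0)=\emptyset$ and
\begin{equation}\label{eq:chain}
 S_i(k)=\bigl\{\,p \mid \In_p(G_{i-1}(k))=\In_p(G_i(k))\subseteq S_i(k-1)\,\bigr\}
 \qquad(1\leq k\leq t).
\end{equation}
The set $S_i(k)$ consists of the processes that cannot tell execution $i-1$ from
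execution~$i$ after $k$ rounds. It can only shrink as $k$ grows.

The \emph{weight at time $k$} of the chain is the largest $m$ for which there are
indices $i_0<\dots<i_m$ with
\[
 \bigcap_{i=i_{j-1}}^{i_j}S_i(k)=\emptyset\qquad\text{for }j=1,\dots,m .
\]
It is always at least~$1$. The \emph{weight} of the chain is its weight at
time~$t$. For an interval $B\subseteq[L]$, we write $Z_B(k)=\bigcap_{i\in B}S_i(k)$.

\begin{lem}\label{lem:pieces}
If a chain of depth $t$ has weight $m$, then $[L]$ can be partitioned into at most
$m+1$ intervals $B$ with $Z_B(t)\neq\emptyset$.
\end{lem}

\begin{proof}
Choose the intervals from left to right, each as long as possible. Their first
elements form a sequence of indices as in the definition of the weight, so there
are at most $m+1$ of them.
\end{proof}

We shall restrict the graphs and the sets that a chain may use. A
\emph{restriction} is a pair $P=(\cN',\cS)$, where $\cN'\subseteq\cN$ and $\cS$ is
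a family of non-empty subsets of $[n]$ that is closed under taking supersets.
Both $\cN'$ and $\cS$ may be empty. Restrictions are partially ordered by
componentwise inclusion. A \emph{$P$-chain} has all its graphs in $\cN'$ and all
its sets in~$\cS$. Let $m_t(P)$ be the least weight of a $P$-chain of depth~$t$,
or $\infty$ if there is none. For the largest restriction, which allows all
chains, we write~$m_t$.

\begin{lem}\label{lem:super}
Let $P=(\cN',\cS)$. Suppose that a chain has $G_i(k)\in\cN'$ for $s<k\leq s+h$ and
$S_i(k)\in\cS$ for $s\leq k\leq s+h$, for all~$i$. Then its weight at time $s+h$ is
at least $m_h(P)$ times its weight at time~$s$.
\end{lem}

\begin{proof}
Let $i_0<\dots<i_m$ witness the weight at time~$s$, and fix $j\in[m]$. Keep the
rounds $s+1,\dots,s+h$ of the patterns $u_i$ with $i_{j-1}-1\leq i\leq i_j$, and
the sets $S_i(s),\dots,S_i(s+h)$ with $i_{j-1}\leq i\leq i_j$. This is a $P$-chain
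of depth~$h$, so it has weight at least $m_h(P)$. Enlarging an interval keeps its
intersection empty, so the witnessing indices can be chosen to start at $i_{j-1}$
and to end at~$i_j$. Concatenating these $m$ sequences proves the lemma.
\end{proof}

In particular $m_{s+h}(P)\geq m_s(P)\,m_h(P)$. By Fekete's lemma,
\begin{equation}\label{eq:fekete}
 \lambda(P):=\lim_{t\to\infty}m_t(P)^{1/t}=\sup_{t\geq1}m_t(P)^{1/t}\in[1,\infty].
\end{equation}

To relate chains to algorithms, let $\Sigma_t$ be the graph of all states that
occur after $t$ rounds with initial values in $\{0,1\}$. Two distinct states are
adjacent if they occur in the same configuration. Let $V^0$ be the set of states
that contain only the initial value~$0$, and define $V^1$ likewise. Let $d_t$ be
the distance from $V^0$ to $V^1$ in~$\Sigma_t$. The equality $c_t=1/d_t$ below is
essentially folklore.

\begin{prop}\label{prop:chains}
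For all $t\geq1$ we have $m_t=d_t$ and $c_t=1/d_t$. Moreover, there is a block
averaging algorithm $W$ of period $t$ with $\delta(W)\leq(n-1)\,c_t$.
\end{prop}

\begin{proof}
Let $v_0,\dots,v_d$ be a path from $V^0$ to $V^1$, and let $C_i$ be a configuration
in which $v_{i-1}$ and $v_i$ occur. Obtain $C_0$ from $C_1$ by setting all initial
values to~$0$, and $C_{d+1}$ from $C_d$ by setting them to~$1$. Let $S_i(k)$ be the
set of processes with the same state after round $k$ in $C_{i-1}$ and~$C_i$. It
contains the owner of $v_{i-1}$. This defines a chain with $L=d+1$, so $m_t\leq d_t$.

Conversely, take a chain of weight~$m$. Turn $u_i$ into a configuration $C_i$ by
giving the value $0$ to the processes in $S_1(0)\cap\dots\cap S_i(0)$ and the
value $1$ to the others. All values are $0$ in $C_0$ and $1$ in~$C_L$. By the
monotonicity of~\eqref{eq:I}, we have $S_i(t)\subseteq I(C_{i-1},C_i)$. For each
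interval $B$ of Lemma~\ref{lem:pieces}, one state therefore occurs in all the $C_i$
with $\min B-1\leq i\leq\max B$. These states lead from $V^0$ to $V^1$ in at most
$m$ steps, so $d_t\leq m_t$.

Any algorithm must decide $0$ on $V^0$ and $1$ on~$V^1$, which gives $c_t\geq1/d_t$.
For the converse, let $f(v)=\min\{1,\dist(v,V^0)/d_t\}$. If $d_t=\infty$, let
instead $f$ be $0$ on the components that meet $V^0$ and $1$ elsewhere. In both
cases $f$ is $0$ on $V^0$, is $1$ on~$V^1$, and changes by at most $1/d_t$ along an
edge. We pass to real values by integrating over thresholds, as in the Lov\'asz
extension. Given a state~$v$, let $v^\theta$ be obtained by replacing each initial
value by $1$ if it exceeds~$\theta$, and by $0$ otherwise. A process in state $v$
decides $\int_0^1f(v^\theta)\,d\theta$. This number lies in the range of the values
that the process has seen, and two decisions differ by at most $1/d_t$.

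Finally, let $x^{(j)}$ be the indicator vector of $\{1,\dots,j\}$, for
$0\leq j\leq n$. For $u\in\cN^t$, let $z_j(p)$ be the largest value of $f$ on the
states of $p$ in the configurations $(x^{(0)},u),\dots,(x^{(j)},u)$. Put
$W_{pj}(u)=z_j(p)-z_{j-1}(p)$. Since $0=z_0(p)\leq\dots\leq z_n(p)=1$, the matrix is
stochastic. If $j\notin\In_p(u)$, then $p$ has the same state for $x^{(j-1)}$ and
$x^{(j)}$, so $W_{pj}(u)=0$. If $p\in I(u,u')$, then its rows in $W(u)$ and $W(u')$
agree. The difference $z_j(p)-z_j(q)$ is at most $c_t$ in absolute value, and it
vanishes for $j=0$ and $j=n$. Hence $\delta(W)\leq(n-1)c_t$.
\end{proof}

Together with~\eqref{eq:fekete}, the proposition shows that the limit defining
$\gamma$ exists and that
\begin{equation}\label{eq:gammainf}
 \gamma=\inf_{t\geq1}d_t^{-1/t}.
\end{equation}
Together with~\eqref{eq:upper}, it proves the left equality of
Theorem~\ref{thm:main}.

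If the sets $\In_p(u)$ intersect pairwise for every $u\in\cN^t$, then $d_t\geq2$.
By~\cite{CFN15}, this holds for $t=n-1$ in every coordinated model. Such a model
thus has $\gamma\leq2^{-1/(n-1)}$, as shown in~\cite{CFN16}.

\subsection{Lower bounds from leaderless submodels}

\begin{prop}\label{prop:lower}
Let $\cM$ be a leaderless submodel of length $\ell$ and finite diameter~$D$. Then
$c_{k\ell}\geq(1+D)^{-k}/(n-1)$ for all $k\geq1$. In particular
$\gamma\geq(1+D)^{-1/\ell}$.
\end{prop}

\begin{proof}
Fix an algorithm that decides at round~$k\ell$. For each $Z\in\cZ(\cM)$, choose a
pattern $w_Z\in\cM$ in which $Z$ is closed. Let $y_Z(C)$ be the decision of the
least process of $Z$ in the execution $Cw_Zw_Z\cdots$. Then $y_Z(C)=y_Z(Cw_Z)$.
By~\eqref{eq:closed}, we also have $y_Z(C)=y_Z(C')$ whenever $Z\subseteq I(C,C')$.
Put
\[
 \osc(C)=\max_{Z,Z'\in\cZ(\cM)}\bigl(y_{Z'}(C)-y_Z(C)\bigr).
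\]

As $\cM$ is leaderless, for each $j\in[n]$ there is a set $Z_j\in\cZ(\cM)$ with
$j\notin Z_j$. The function $y_{Z_j}$ takes the same value on the initial
configurations $x^{(j-1)}$ and $x^{(j)}$. Therefore
\[
 \sum_{j=1}^{n-1}\bigl(y_{Z_{j+1}}(x^{(j)})-y_{Z_j}(x^{(j)})\bigr)
 =y_{Z_n}(x^{(n)})-y_{Z_1}(x^{(0)})=1,
\]
and some initial configuration has oscillation at least $1/(n-1)$.

Now let $C$ be any configuration, and let $Z,Z'$ realize $\osc(C)$. Take a path
$w_Z=u_0,\dots,u_d=w_{Z'}$ in $\cM$ with $d\leq D$, and sets $Y_j\in\cZ(\cM)$ with
$Y_j\subseteq I(u_{j-1},u_j)$ for $1\leq j\leq d$. With $Y_0=Z$ and $Y_{d+1}=Z'$,
\[
 \osc(C)=\sum_{j=0}^d\bigl(y_{Y_{j+1}}(Cu_j)-y_{Y_j}(Cu_j)\bigr).
\]
So $\osc(Cu_j)\geq\osc(C)/(1+D)$ for some~$j$. After $k$ such steps we reach a
configuration of depth $k\ell$ with oscillation at least $(1+D)^{-k}/(n-1)$. There
all processes have decided, so the oscillation is a difference of two decisions.
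\end{proof}

\subsection{Tightness of the lower bounds}

Fix integers $K\geq n+2$ and $h\geq1$. Consider a $P$-chain of depth $Kh$, where
$P=(\cN',\cS)$, and cut its rounds into $K$ blocks of $h$ rounds. The block of
rounds $s+1,\dots,s+h$ is \emph{full} if
\begin{itemize}
\item every graph of $\cN'$ is equal to some $G_i(k)$ with $s<k\leq s+h$, and
\item every minimal set of $\cS$ is equal to some $S_i(k)$ with $s\leq k\leq s+h$.
\end{itemize}
The next lemma is the core of the proof. When all blocks are full, the one given
chain provides short paths between \emph{all} patterns of a product set.

\begin{lem}\label{lem:key}
If a $P$-chain of depth $Kh$ has weight $m$ and all its blocks are full, then there
is a leaderless submodel $\cM$ of length $\ell=(K-n-1)h$ with
$1+D(\cM)\leq10\,\ell\,|\cN|\,m$.
\end{lem}

\begin{proof}
Join two graphs $G,G'\in\cN'$ by an edge if $I(G,G')\in\cS$, and call the connected
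components \emph{classes}. Since $I(G_{i-1}(k),G_i(k))\supseteq S_i(k)$, the graphs
$G_0(k),\dots,G_L(k)$ of round $k$ lie in one class~$\Gamma_k$. As all blocks are
full, each class occurs as some $\Gamma_k$ in each block. Put $r=(K-n)h$ and
\[
 \cM=\Gamma_{h+1}\times\Gamma_{h+2}\times\dots\times\Gamma_r .
\]
This is a submodel of length~$\ell$. Call a set \emph{persistent} if every class
contains a graph in which it is closed. Since $\cM$ is a product of classes, every
persistent set belongs to $\cZ(\cM)$.

\medskip\noindent
\emph{Step 1. If $B$ is an interval with $Z_B(Kh)\neq\emptyset$, then $Z_B(r)$
contains a persistent set.}

The $n+1$ sets $Z_B(r)\supseteq Z_B(r+h)\supseteq\dots\supseteq Z_B(r+nh)$ are
non-empty subsets of~$[n]$, so two consecutive ones are equal. Hence $Z_B(k)$ is a
constant set $Z\subseteq Z_B(r)$ from the start to the end of some block. Let $k$
be a round of that block, and let $p\in Z$. By~\eqref{eq:chain}, the set
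$\In_p(G_i(k))$ is the same for all $i$ with $\min B-1\leq i\leq\max B$, and it is
contained in $S_i(k-1)$ for every $i\in B$. It is therefore contained in
$Z_B(k-1)=Z$. So $Z$ is closed in a graph of~$\Gamma_k$. Every class occurs in the
block, and thus $Z$ is persistent.

In particular, each $S_i(r)$ contains a persistent set. Since
$\bigcap_iS_i(r)=\emptyset$, the submodel $\cM$ is leaderless.

\medskip
For $h\leq k\leq r$, let $v_i^k=G_i(k+1)\cdots G_i(r)$, which is the empty pattern
if $k=r$.

\medskip\noindent
\emph{Step 2. Let $h\leq k\leq r$ and $a\in\Gamma_{h+1}\times\dots\times\Gamma_k$.
Any two of the patterns $av_0^k,\dots,av_L^k$ are at distance at most $m+1$
in~$\cM$.}

The set $I(av_{i-1}^k,av_i^k)=I(v_{i-1}^k,v_i^k)$ is obtained by running the
recursion~\eqref{eq:chain} from time $k$ to time~$r$, starting with $[n]$ in place
of $S_i(k)$. By monotonicity, it contains $S_i(r)$. Let $B$ be one of the intervals
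of Lemma~\ref{lem:pieces}. The processes in $Z_B(r)$ then cannot distinguish any
two of the patterns $av_i^k$ with $\min B-1\leq i\leq\max B$. By Step~1, any two of
these patterns are equal or adjacent. There are at most $m+1$ such ranges of
indices, they cover $\{0,\dots,L\}$, and consecutive ranges share an index. The
claim follows.

\medskip\noindent
\emph{Step 3. Let $h<k\leq r$, let $a\in\Gamma_{h+1}\times\dots\times\Gamma_{k-1}$,
and let $G,G'\in\Gamma_k$. The patterns $aGv_0^k$ and $aG'v_0^k$ are at distance at
most $(|\cN|-1)(2m+3)$ in~$\cM$.}

The class $\Gamma_k$ is connected, so it suffices to prove the bound $2m+3$ when
$I(G,G')\in\cS$. Choose a minimal set $S$ of $\cS$ with $S\subseteq I(G,G')$. The
first block is full, so $S=S_i(k_0)$ for some $i$ and some $k_0\leq h$. The later
sets $S_i(k')$ are subsets of $S$ that belong to~$\cS$, and so they all equal~$S$.
By~\eqref{eq:chain}, the set $S$ is closed in $G_i(k')$ for every $k'>h$, and hence
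in~$v_i^k$. Now~\eqref{eq:closed} gives
\[
 S\subseteq I(aGv_i^k,\,aG'v_i^k).
\]
Since $S=S_i(r)$ contains a persistent set, these two patterns are equal or
adjacent. By Step~2, the first is within distance $m+1$ of $aGv_0^k$, and the second
is within distance $m+1$ of $aG'v_0^k$. This proves the claim.

\medskip
To conclude, let $H_{h+1}\cdots H_r$ be any pattern of~$\cM$. The patterns
$H_{h+1}\cdots H_k\,v_0^k$, for $k=h,\dots,r$, lead from the fixed pattern $v_0^h$
to it. Step~3 applies to each of the $\ell$ consecutive pairs, with $G=G_0(k)$ and
$G'=H_k$. Hence
\[
 D(\cM)\leq2\ell\,(|\cN|-1)(2m+3)\leq10\,\ell\,|\cN|\,m-1. \qedhere
\]
\end{proof}

\begin{cor}\label{cor:dichotomy}
Let $K\geq n+2$ and $h\geq1$, and let $P$ be a restriction with $m_{Kh}(P)<\infty$.
Then at least one of the following holds.
\begin{enumerate}
\item[(A)] There is a restriction $P'<P$ with
 $m_{Kh}(P)\geq m_h(P)^{K-1}\,m_h(P')$.
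\item[(B)] There is a leaderless submodel $\cM$ of length $(K-n-1)h$ with
 $1+D(\cM)\leq10Kh\,|\cN|\,m_{Kh}(P)$.
\end{enumerate}
\end{cor}

\begin{proof}
Take a $P$-chain of depth $Kh$ and least weight. If all its blocks are full, then
Lemma~\ref{lem:key} gives~(B). Otherwise some block misses a graph of $\cN'$ or a
minimal set of~$\cS$. Deleting that graph or set from $P$ gives a restriction
$P'<P$. Applying Lemma~\ref{lem:super} with $P'$ to this block, and with $P$ to the
other $K-1$ blocks, gives~(A).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the right equality remains. Let $\sigma$ be the supremum in the theorem.
Proposition~\ref{prop:lower} gives $\sigma\leq\gamma$, so we may assume $\gamma>0$.
Put $\lambda=1/\gamma$. By Proposition~\ref{prop:chains}, this is the value
of~\eqref{eq:fekete} for the largest restriction. Among the finitely many
restrictions with $\lambda(P)=\lambda$, choose a minimal one~$P$. Then
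$\lambda(P')>\lambda$ for all $P'<P$.

Fix $K\geq n+2$. We have $m_{Kh}(P)\leq\lambda^{Kh}$ for all~$h$, while for each
$P'<P$,
\[
 \lim_{h\to\infty}\bigl(m_h(P)^{K-1}m_h(P')\bigr)^{1/h}
 =\lambda^{K-1}\lambda(P')>\lambda^K .
\]
So (A) fails, and (B) holds, for all large~$h$. It follows that
\[
 \sigma\geq\lim_{h\to\infty}\bigl(10Kh\,|\cN|\,\lambda^{Kh}\bigr)^{-1/((K-n-1)h)}
 =\gamma^{K/(K-n-1)} .
\]
Letting $K\to\infty$ gives $\sigma\geq\gamma$.
\end{proof}

In \emph{asymptotic consensus}, processes do not decide. Their values must converge
to a common limit in the range of the initial values. Following~\cite{FNS21}, the
\emph{valency} of a configuration is the set of limits that can still be reached
from it. The \emph{contraction rate} of an algorithm is the supremum, over its
executions, of $\limsup_t\omega_t^{1/t}$, where $\omega_t$ is the diameter of the
valency after round~$t$.

\begin{cor}\label{cor:asymptotic}
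In a coordinated model $\cN$, the least contraction rate of an asymptotic consensus
algorithm exists and is equal to $\gamma(\cN)$.
\end{cor}

\begin{proof}
Repeat the proof of Proposition~\ref{prop:lower}, with $y_Z(C)$ defined as the limit
in the execution $Cw_Zw_Z\cdots$. This limit belongs to the valency of~$C$. We
obtain one infinite execution with $\omega_{k\ell}\geq(1+D)^{-k}/(n-1)$ for
all~$k$. By Theorem~\ref{thm:main}, every contraction rate is thus at
least~$\gamma$.

Conversely, run one block of each of the algorithms of
Proposition~\ref{prop:chains}, with periods $1,2,3,\dots$ in turn. From round
$j(j+1)/2$ on, the valency has diameter at most $\prod_{t\leq j}(n-1)c_t$. Since
$c_t^{1/t}\to\gamma<1$, this algorithm solves asymptotic consensus with contraction
rate at most~$\gamma$.
\end{proof}

\section{Computability of the optimal rate}

By Theorem~\ref{thm:main} and~\eqref{eq:gammainf}, finite searches approach
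$\gamma$ from below and from above. Hence $\gamma$ can be computed to any precision.
We now bound the number of rounds that must be examined. We then show that
$\gamma$ cannot be compared exactly with a given number.

\subsection{An explicit horizon}

\begin{thm}\label{thm:horizon}
Let $\cN$ be a coordinated model and put $\nu=|\cN|+2^n$. For every integer
$K>n+3$ and for $t=K^{3K(\nu+K)}$,
\[
 \Bigl(1-\frac{n+3}K\Bigr)\frac t{\log_2d_t}\;\leq\;\tau(\cN)\;\leq\;\frac t{\log_2d_t}.
\]
\end{thm}

\begin{proof}
The upper bound is~\eqref{eq:gammainf}. For a restriction $P=(\cN',\cS)$, let
$|P|=|\cN'|+|\cS|$, so that $|P|<\nu$.

Suppose first that $\gamma=0$. By Proposition~\ref{prop:lower}, case (B) of
Corollary~\ref{cor:dichotomy} never occurs. There is no $P$-chain when $|P|=0$.
Induction on $j$ with (A) then shows that $m_{K^j}(P)=\infty$ whenever $|P|\leq j$.
Hence $d_t=\infty$, and all three terms in the theorem are~$0$.

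Now suppose that $\gamma>0$, and put $\beta=\log_2(1/\gamma)$, so that
$\beta\geq1/(n-1)>1/K$. Let $\beta'=\beta\,(1-(n+2)/K)$ and
\[
 e_j(P)=\max\Bigl\{0,\ 1-\frac{\log_2m_{K^j}(P)}{\beta'K^j}\Bigr\}\in[0,1].
\]
Let $j\geq\nu$ and $h=K^j$. Since $j\geq5$, $K\geq6$, and $|\cN|\leq j$, we have
\[
 \log_2(10Kh\,|\cN|)\leq(j+1)K\leq K^{j-1}\leq\beta h .
\]
If $m_{Kh}(P)=\infty$, then $e_{j+1}(P)=0$. Otherwise
Corollary~\ref{cor:dichotomy} applies. In case (B), Proposition~\ref{prop:lower}
gives
\[
 \log_2m_{Kh}(P)\geq\beta(K-n-1)h-\beta h=\beta'Kh,
\]
and again $e_{j+1}(P)=0$. In case (A), for some $P'<P$,
\[
 e_{j+1}(P)\leq\Bigl(1-\frac1K\Bigr)e_j(P)+\frac1K\,e_j(P').
\]
Since $|P'|\leq|P|-1$, induction on $j$ yields
\[
 e_j(P)\leq2^{|P|}\Bigl(1-\frac1{2K}\Bigr)^{j-\nu}\qquad(j\geq\nu).
\]
For $j=3K(\nu+K)$, the right side is at most $2^\nu\exp(-\nu-K)\leq1/K$. Taking for
$P$ the largest restriction, we obtain
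\[
 \frac{\log_2d_t}t\geq\beta'\Bigl(1-\frac1K\Bigr)\geq\beta\Bigl(1-\frac{n+3}K\Bigr).
\]
As $\tau=1/\beta$, this is the lower bound.
\end{proof}

The number $d_t$ is a distance in a finite graph that can be constructed
from~$\cN$. So $\tau(\cN)$ can be computed to any relative precision in elementary
time.

\subsection{Undecidability of the optimality of the midpoint algorithm}

In the \emph{midpoint algorithm}~\cite{CFN16}, each process moves in every round to
the mean of the least and the greatest value that it receives. In a nonsplit model
this gives precision $2^{-t}$ after $t$ rounds.

\begin{thm}\label{thm:undec}
No algorithm decides, given $n$ and a nonsplit network model $\cN$ on $n$
processes, whether $\gamma(\cN)=1/2$. This holds even for models in which the
worst-case precision of the midpoint algorithm after $t$ rounds is exactly $2^{-t}$
for every~$t$.
\end{thm}

We reduce from a tiling problem. A \emph{tile} is a tuple $(a;e,e';a_0,a_1)$ of
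colors from a finite set~$A$. It has a top color~$a$, left and right colors $e,e'$,
and two bottom colors $a_0,a_1$. A placement of tiles at positions
$(k,j)\in\mathbb Z^2$ is \emph{valid} if, wherever the positions concerned are
occupied,
\begin{itemize}
\item the right color at $(k,j)$ is the left color at $(k,j+1)$, and
\item the bottom colors at $(k,j)$ are the top colors at $(k+1,2j)$ and $(k+1,2j+1)$.
\end{itemize}
This is the binary tiling of the hyperbolic plane.

\begin{thm}[Kari~\cite{Kar07}; see also~\cite{ABM18}]\label{thm:kari}
It is undecidable whether a finite non-empty set $\cT$ of tiles has a valid
placement on all of~$\mathbb Z^2$.
\end{thm}

A \emph{tiling of height $t$} is a valid placement on the positions with
$0\leq k<t$ and $0\leq j<2^k$. Every finite set of positions lies below two
horizontally adjacent positions, and therefore has a copy below $(1,0)$ and $(1,1)$.
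By compactness, $\cT$ tiles all of $\mathbb Z^2$ if and only if it has tilings of
all heights.

We first build a \emph{labeled} model. In a labeled graph, each process is assigned
a label, which it learns at the end of the round and records in its state.
Section~\ref{sec:chains} applies unchanged to a finite set of labeled graphs, once
\eqref{eq:I} and~\eqref{eq:chain} also require $p$ to have the same label in both
graphs.

As the set of processes, take a tournament whose arcs are colored by $A$ and which
has the following property. For each arc $(p,q)$ and all $a_0,a_1\in A$, there is a
node $r$ such that $(p,r)$ is an arc of color $a_0$ and $(r,q)$ is an arc of
color~$a_1$. A uniformly random colored tournament on $s\geq3$ nodes lacks this
property with probability at most $s^2|A|^2\bigl(1-\frac1{4|A|^2}\bigr)^{s-2}$. So
such a tournament exists and can be found by exhaustive search. Every color occurs
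in it.

A \emph{rule} $\rho$ consists of a tile $(a;e,e';a_0,a_1)\in\cT$ and of processes
$p,r,q$ such that $(p,q)$, $(p,r)$, $(r,q)$ are arcs of colors $a$, $a_0$, $a_1$. It
defines two labeled graphs $G_\rho^-$ and $G_\rho^+$ as follows. A process is called
\emph{deaf} if it hears only itself.
\begin{itemize}
\item In $G_\rho^-$, process $p$ is deaf and has label~$e$. In $G_\rho^+$, process
 $q$ is deaf and has label~$e'$.
\item In both graphs, every process other than the deaf one hears all processes.
\item Process $r$ has label $\rho$ in both graphs. The remaining processes have
 label $(\rho,-)$ in $G_\rho^-$ and $(\rho,+)$ in~$G_\rho^+$.
\end{itemize}
Let $\cL$ be the set of all these labeled graphs.

\begin{lem}\label{lem:tiling}
In $\cL$, for every $t\geq1$ we have $d_t\geq2^t$, with equality if and only if
$\cT$ has a tiling of height~$t$.
\end{lem}

\begin{proof}
Clearly $d_0=1$. Let $t\geq1$, suppose that $d=d_t$ is finite, and let
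$v_0,\dots,v_d$ be a shortest path from $V^0$ to $V^1$ in~$\Sigma_t$. Choose
configurations $C_iG_i$, with $C_i$ of depth $t-1$, in which $v_{i-1}$ and $v_i$
occur.

Call a state deaf if its owner was deaf in the last round. A state that is not deaf
determines the whole preceding configuration. Since $v_1\notin V^0$, some initial
value in $C_1$ is~$1$, and so $v_0$ is deaf. Likewise $v_d$ is deaf. No two
consecutive states are deaf, because each graph has only one deaf process. If $v_i$
is not deaf, then $C_i=C_{i+1}$. Hence the predecessors of the deaf states lead from
$V^0$ to $V^1$ in $\Sigma_{t-1}$ in at most $d/2$ steps. Thus $d_t\geq2d_{t-1}$, and
$d_t\geq2^t$ by induction.

Suppose that $d_t=2^t$. Then the deaf states are exactly $v_0,v_2,v_4,\dots$, and
their predecessors form a shortest path of length $2^{t-1}$ in $\Sigma_{t-1}$. The
graphs $G_{2j+1}$ and $G_{2j+2}$ differ, since otherwise $v_{2j}=v_{2j+2}$. The owner
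of $v_{2j+1}$ is not deaf and has the same label in both. So these graphs are
$G_\rho^-$ and $G_\rho^+$, in some order, for a rule~$\rho$. Accordingly, the owners
of $v_{2j},v_{2j+1},v_{2j+2}$ are the processes $p,r,q$ of~$\rho$, in this order or
in the reverse order.

Iterating the argument gives a path in each $\Sigma_k$ with $0\leq k\leq t$. Let
$p_{k,0},\dots,p_{k,2^k}$ be the owners of its states, so that $p_{k+1,2j}=p_{k,j}$.
For $k<t$, we also get a rule $\rho_{k,j}$ on the processes
$p_{k,j},\,p_{k+1,2j+1},\,p_{k,j+1}$. After reversing all paths if necessary,
$(p_{0,0},p_{0,1})$ is an arc. If $(p_{k,j},p_{k,j+1})$ is an arc, then $\rho_{k,j}$
is traversed in the order $p,r,q$, and so the two pairs below this arc are arcs as
well. By induction, all rules are traversed in this order.

Place the tile of $\rho_{k,j}$ at $(k,j)$. Top and bottom colors match because they
are the colors of the same arcs. The state of $p_{k,j+1}$ on the path in
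$\Sigma_{k+1}$ records a single label for round $k+1$. For $j+1<2^k$, this label is
both the right color at $(k,j)$ and the left color at $(k,j+1)$. We have obtained a
tiling of height~$t$.

Conversely, take a tiling of height~$t$. Let $(p_{0,0},p_{0,1})$ be an arc with the
top color at $(0,0)$. Let $C_{0,0}$ be a binary initial configuration in which these
two processes have the values $0$ and~$1$. Suppose that $k<t$, that $C_{k,j}$ is
defined, and that $(p_{k,j},p_{k,j+1})$ is an arc with the top color at $(k,j)$. The
property of the tournament provides a process $p_{k+1,2j+1}$ that completes this arc
and the tile at $(k,j)$ to a rule~$\rho$. Put
\[
 p_{k+1,2j}=p_{k,j},\quad p_{k+1,2j+2}=p_{k,j+1},\quad
 C_{k+1,2j}=C_{k,j}G_\rho^-,\quad C_{k+1,2j+1}=C_{k,j}G_\rho^+ .
\]
Then $p_{k,j}\in I(C_{k,j-1},C_{k,j})$ for $0<j<2^k$. For odd $j$, this holds by the
definition of $G_\rho^\pm$. For even $j$, it follows by induction on~$k$, since the
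process is deaf on both sides and the side colors match. The first and the last
process are deaf throughout $C_{t,0}$ and $C_{t,2^t-1}$, respectively, so their
states lie in $V^0$ and~$V^1$. Hence $d_t\leq2^t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
By Lemma~\ref{lem:tiling} and~\eqref{eq:gammainf}, we have $\gamma(\cL)=1/2$ if and
only if $\cT$ has tilings of all heights. It remains to remove the labels.

Number the labels by distinct elements of $\{1,\dots,b-1\}$, where $b\geq3$. Replace
each process $p$ by \emph{copies} $(p,i)$ with $i\in\mathbb Z/b\mathbb Z$. For
$G\in\cL$, define an ordinary graph $\hat G$ as follows. If $p$ has label number $g$
in~$G$, then $(p,i)$ hears all copies of all processes in $\In_p(G)$, except for
$(p,i+g)$. All self-loops are present. Every node hears all but at most one of the
$b\geq3$ copies of the deaf process, so $\hat G$ is nonsplit. Let
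$\cN=\{\hat G\mid G\in\cL\}$.

A process of $\cL$ can simulate all its copies, giving them its own initial value.
Hence $c_t(\cL)\leq c_t(\cN)$. In the other direction, at least two copies of $p$
know the initial value of $(p,0)$ after one round, and all of them know it after two
rounds. From then on they can all simulate $p$ with this value, reading the label
from the one copy that they do not hear. Hence $c_{t+2}(\cN)\leq c_t(\cL)$. So
$\gamma(\cN)=\gamma(\cL)$, and Theorem~\ref{thm:kari} gives undecidability.

Finally, repeat one graph $\hat G$ forever, with initial value $0$ at the copies of
its deaf process and $1$ elsewhere. Under the midpoint algorithm, the values after
$t$ rounds are $0$ and~$2^{-t}$. This proves the last assertion.
\end{proof}

\begin{cor}
There is a nonsplit model with $\gamma=1/2$ for which the supremum in
Theorem~\ref{thm:main} is not attained.
\end{cor}

\begin{proof}
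Otherwise we could decide whether a nonsplit model has $\gamma=1/2$ by running two
searches in parallel. One looks for a leaderless submodel of some length $\ell$ with
$1+D(\cM)\leq2^\ell$, and the other for an integer $t$ with $d_t>2^t$. Exactly one
of them would succeed.
\end{proof}

\section{Link faults and partially synchronous rounds}

We close with two applications. The first shows that submodels of length greater
than $1$ are needed already for a classical fault model.

\subsection{Link faults}

Let $\cN_{n,f}$ consist of the graphs obtained from the complete graph on $[n]$ by
deleting at most $f$ links other than self-loops. Exact consensus is unsolvable in
this model for $f\geq n-1$~\cite{SW89}, whereas approximate consensus is solvable
for $f\leq2n-3$~\cite{CFN15}.

\begin{thm}
If $n+3\leq f<\frac{3n}2-1$, then $\tau(\cN_{n,f})=2$.
\end{thm}

\begin{proof}
For $p\in\{1,2,3\}$, let $u_p$ be the following pattern of length~$2$. Process $p$ is
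deaf in both rounds. In the second round, all links between distinct processes of
$\{1,2,3\}$ are missing as well. The two rounds have $n-1$ and $n+3$ faults. The set
$\{p\}$ is closed in~$u_p$, so $\cM=\{u_1,u_2,u_3\}$ is leaderless. Let
$\{p,q,r\}=\{1,2,3\}$. After the first round, only $p$ and $q$ can tell $u_p$
from~$u_q$, and $r$ hears neither of them in the second round. So $r\in I(u_p,u_q)$
and $D(\cM)=1$. This gives $\tau\geq2$.

For the upper bound, suppose that $\In_p(GH)$ and $\In_q(GH)$ are disjoint for some
pattern~$GH$. Let $a_0,b_0$ be their sizes, and let $a,b$ be the sizes of their
subsets $\In_p(H)$ and $\In_q(H)$. The graph $H$ misses at least $2n-a-b$ links.
Since $a_0+b_0\leq n$, the graph $G$ misses at least
\[
 a(n-a_0)+b(n-b_0)\geq n+(a-1)+(b-1)
\]
links. In total $2f\geq3n-2$, a contradiction. Hence $d_2\geq2$ and $\tau\leq2$.
\end{proof}

In a coordinated model, a leaderless submodel of length $1$ contains at least two
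graphs, and so has diameter at least~$1$. It can therefore never prove more than
$\tau\geq1$.

\subsection{Bounded delays}

Let $\Delta\geq1$. In a \emph{$\Delta$-bounded execution}~\cite{CFN15}, the adversary
chooses in round $k$ a graph of $\cN$ and, for each link $(q,p)$ with $q\neq p$, a
delay $d\in\{0,\dots,\Delta-1\}$. Along this link, $p$ receives the state that $q$
had after round $\max\{0,k-1-d\}$.

We use the virtual processes of~\cite{CFN15}, with self-loops added. Define a model
$\cN_\Delta$ on $[n]\times\{0,\dots,\Delta-1\}$ that has one graph for each choice of
a graph of $\cN$ and of delays. Every node hears itself. For $d\geq1$, node $(p,d)$
hears $(p,d-1)$. For each link $(q,p)$ with delay~$d$, node $(p,0)$ hears $(q,d)$. If
$p$ is a root of the original graph, then $(p,0)$ is a root of the new one.

\begin{cor}
For a coordinated model $\cN$ and fixed $\Delta$, the optimal number of rounds for
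$\varepsilon$-consensus in $\Delta$-bounded executions is
$(\tau(\cN_\Delta)+o(1))\log_2\frac1\varepsilon$. The constant is thus given by
Theorems~\ref{thm:main} and~\ref{thm:horizon}, applied to~$\cN_\Delta$.
\end{cor}

\begin{proof}
We show that the optimal decision times in the two settings differ by at
most~$\Delta$. Given an algorithm for $\Delta$-bounded executions, let $(p,0)$ run
the code of~$p$, and let the nodes $(p,d)$ with $d\geq1$ relay its states. We first
spend $\Delta-1$ rounds passing the initial state of $(p,0)$ to these relays. If we
also had to pass the decision to them, the overhead would be $2\Delta-2$. This would
weaken the bound $\Delta$ just stated, so we replace that bound by $2\Delta$, which
is all that the corollary needs, and do spend these last $\Delta-1$ rounds.

Conversely, take an algorithm for~$\cN_\Delta$, and give all nodes $(p,d)$ the initial
value of~$p$. The state of $(q,d)$ after round $k-1$ is then determined by $k$ and
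the state of $(q,0)$ after round $\max\{0,k-1-d\}$. The real processes first wait
for $\Delta$ rounds, after which the round number in each message reveals its delay.
Process $p$ can then simulate $(p,0)$ round by round and adopt its decision.
\end{proof}

\section{Conclusion and Future Work}

In every coordinated network model, averaging over long blocks of rounds approaches
the best rate of any deterministic algorithm, and the diameters of leaderless
submodels approach it from the other side. The rate can be computed to any
precision, although it is undecidable whether it equals~$1/2$.

Several questions remain. The horizon in Theorem~\ref{thm:horizon} is very large, and
we do not know the computational complexity of approximating~$\tau$. We have
determined only the leading term of $T(\varepsilon)$, and it is open whether the
remainder is always bounded. Our algorithms use identifiers and long messages, so it
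is natural to ask for a similar formula for anonymous processes or bounded
bandwidth. Finally, Lemma~\ref{lem:key} relies on the freedom of the adversary to
choose each round independently. Extending it to adversaries with memory, or to
Byzantine faults, requires further ideas.

\end{document}
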